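# Sparse invariant coordinate selection with several components and growing dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies sparse invariant coordinate selection (SICS), the method of Heinonen and Virta for sparse and robust independent component analysis. Their consistency theorem covers one component in a fixed dimension. We first prove a finite-sample error bound for any number of components and any dimension, both for the suitably rotated minimizer of the SICS objective and for the iterates of the SICS algorithm. We then let the dimension $p$ grow, with $s$ active variables. For the classical FOBI pair of scatter matrices the rate of SICS is $\sqrt{sp\ln p/n}$, and no choice of the penalty improves it in general. Finally, we construct a robust pair for which SICS attains the minimax rate $\sqrt{s\ln p/n}$, also when $p\gg n$. For sub-exponential sources, replacing a proportion $\varepsilon$ of the data by outliers adds an error of order $\varepsilon\ln^4(1/\varepsilon)$, which is optimal up to the logarithmic factor.

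## 1. Introduction

Latent components are easiest to interpret when each involves only a few of the observed variables. In independent component analysis (ICA) the data follow the model
$$x=\Omega z+\mu,$$
where $z\in\mathbb R^p$ has independent components, and sparse ICA assumes that the interesting rows of $\Omega^{-1}$ have few non-zero elements. Invariant coordinate selection (ICS) [20] finds these rows as generalized eigenvectors of two scatter matrices. Its best known special case is fourth order blind identification (FOBI) [4].

Heinonen and Virta [11] obtained SICS by combining ICS with the penalized regression formulation of [14, 25]. Their main result [11, Theorem 4] assumes that $p$ is fixed, that $k=1$ component is estimated, and that the penalty is $o(1/c_n)$, where $1/c_n$ is the error of the scatter estimates. It states that the minimizer of the objective then has error $O_p(1/c_n)$. They conjecture that the result extends to $k>1$. They also ask how the error behaves when $p\to\infty$, with the LASSO rate $\sqrt{\ln p/n}$ as a point of comparison. The purpose of this work is to answer both questions.

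Several related sparse eigenvector methods have been analysed earlier: [7] proved an oracle property for a group penalty in fixed dimension; [13] treated an $\ell_1$-penalized first principal component; [18] and [9] proved high-dimensional rates for hard-thresholding algorithms with a good starting point, for one generalized eigenvector and for an eigenspace, respectively. Closest to our first theorem is [24], which bounds the subspace error of the algorithm of [25] under a Gaussian spiked covariance model and a large additional ridge penalty. None of these results covers SICS.

In ICA, the fixed-dimensional asymptotics of FOBI are given in [17]. For one non-Gaussian direction in Gaussian noise, [12, 15] show that an unpenalized spectral method, essentially FOBI, succeeds when $n\gg p^2$, up to logarithms. Without sparsity or outliers, the minimax rate of ICA is $\sqrt{p/n}$ [1].

Our contributions are the following:

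- We bound the error of each individual SICS component for arbitrary $k$, $p$ and scatter pair (Theorem 1). For fixed $p$ this proves the conjecture of [11] under a weaker condition on the penalty. The bound also covers the iterates of the algorithm.
- We find the rate $\sqrt{sp\ln p/n}$ of SICS with the FOBI pair, with a matching lower bound that holds simultaneously for all penalties (Theorem 2). Up to logarithms, the penalty thus reduces the sample size needed for consistency from $p^2$ to at most $sp$, but it does not give the LASSO rate.
- We show that with a different, robust pair SICS does reach the LASSO rate, even if $p\gg n$, the sources are heavy-tailed and the data contain outliers (Theorem 3).

Section 2 gives the background, Section 3 the results and Section 4 some discussion. The proofs are in the appendices. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\|\cdot\|_1$ for the sum of the absolute values of all elements, and $\|\cdot\|_0$ for the number of non-zero elements. The constants $c,C$, and those hidden in $\lesssim$, depend only on $k$ and on the fixed constants in the assumptions. Finally, $X_n\gtrsim_p a_n$ means that $a_n/X_n=O_p(1)$.

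## 2. Theoretical background

### 2.1. ICA using two scatter matrices

Let $S_1,S_2$ be positive definite $p\times p$ matrices with positive definite estimates $S_{n1},S_{n2}$. The ICS loadings $b_j$ are defined by
$$S_2b_j=d_jS_1b_j,\qquad (b_1,\dots,b_p)^\top S_1(b_1,\dots,b_p)=I_p,\qquad d_1\ge\dots\ge d_p.$$
Our target is $V=(b_1,\dots,b_k)$, which vanishes outside a set $J$ of $s$ rows. The choice $s=p$ is always allowed. The error of an estimate $B=(\beta_1,\dots,\beta_k)$ is
$$\operatorname{err}(B)=\max_{j\le k}\min\{\|\beta_j-b_j\|,\|\beta_j+b_j\|\}.$$

In the IC model we standardize the sources to have mean zero and variance one, and order them by decreasing kurtosis $\kappa_j=\mathbb Ez_j^4-3$. The FOBI pair is $S_1=\operatorname{Cov}(x)=\Omega\Omega^\top$ and
$$S_2=\mathbb E[\tilde x\tilde x^\top S_1^{-1}\tilde x\tilde x^\top]=\Omega\operatorname{diag}(p+2+\kappa_j)\Omega^\top,\qquad\tilde x=x-\mu .$$
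Its sample version is computed from the empirical distribution. For this pair $b_j^\top$ is the $j$th row of $\Omega^{-1}$ and $d_j=p+2+\kappa_j\ge p$.

### 2.2. Regression formulation and algorithm

The SICS objective of [11] is
$$\|S_{n1}^{-1/2}S_{n2}^{1/2}-AB^\top S_{n2}^{1/2}\|_F^2+\sum_{j=1}^k\lambda_j\|\beta_j\|_1,\qquad A,B\in\mathbb R^{p\times k},\quad A^\top A=I_k.\tag{1}$$
Its first term is invariant under joint rotations of $A$ and $B$, and [11] fix the rotation by the following diagonalization.

**Definition 1.** A matrix $A$ with $A^\top A=I_k$ is *aligned* if $A^\top S_{n1}^{-1/2}S_{n2}S_{n1}^{-1/2}A$ is diagonal with non-increasing diagonal. An *aligned minimizer* is a matrix $BO$, where $(A,B)$ minimizes (1), $O$ is orthogonal and $AO$ is aligned.

Algorithm 1 of [11], run with fixed penalties, starts from an aligned $A_0$ and repeats two steps for $t=0,1,\dots$:

1. Let $B_t$ minimize (1) with $A=A_t$. This amounts to $k$ LASSO problems.
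2. Take the orthonormal polar factor of $S_{n1}^{-1/2}S_{n2}B_t$ and rotate it to an aligned matrix $A_{t+1}$.

The *ICS start* takes $A_0$ to consist of the $k$ leading eigenvectors of $S_{n1}^{-1/2}S_{n2}S_{n1}^{-1/2}$. Sign conventions for the columns play no role below.

### 2.3. Measuring the error of a scatter matrix

In high dimension the spectral norm is too coarse to show the benefit of sparsity. We therefore measure errors on each sparsity level separately.

**Definition 2.** A symmetric matrix $E$ is *$(\eta,\delta)$-small* if $|u^\top Eu|\le\eta\sqrt{\|u\|_0}+\delta$ for all unit vectors $u$.

In particular, $E$ is always $(0,\|E\|_2)$-small.

## 3. Sparse and robust ICA in growing dimension

### 3.1. Consistency of SICS

The first result is deterministic and uses neither the IC model nor affine equivariance.

**Assumption 1.** For some $K\ge1$, $\gamma>0$ and $\eta,\delta\ge0$:

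- (a) the eigenvalues of $S_1$ and $S_{n1}$ lie in $[1/K,K]$;
- (b) $d_j-d_{j+1}\ge\gamma$ for $j\le\min(k,p-1)$, $\ d_1-d_p\le K\gamma$ and $d_p\ge2\gamma$;
- (c) $E_1=S_{n1}-S_1$ and $E_2=\gamma^{-1}(S_{n2}-S_2-d_kE_1)$ are $(\eta,\delta)$-small.

**Theorem 1.** *There are constants $c>0$ and $C_0,C_1\ge1$, depending only on $k$ and $K$, with the following property. Let Assumption 1 hold, let $\lambda\ge C_0\eta$, and let $\gamma\lambda/K\le\lambda_j\le\gamma\lambda$ for all $j$. If $s=p$, only $0\le\lambda_j\le\gamma\lambda$ is required. Assume that*
$$R:=\lambda\sqrt{s+p\gamma/d_p}+\delta\le c.$$

*(i) Every aligned minimizer $B$ satisfies $\operatorname{err}(B)\le C_1R$.*

*(ii) Assume that $r_0:=\operatorname{err}(S_{n1}^{-1/2}A_0)\le c$. Let $B_t^*$ have the smallest $\ell_1$-norm among $B_t,\dots,B_{t+w-1}$, where $w=\lceil d_k/\gamma\rceil$. Then, for all $t\ge0$,*
$$\operatorname{err}(B_t^*)\le C_1\Big\{R+\Big(1-\frac{\gamma}{2d_k}\Big)^{t/2}r_0\Big\}.$$
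*If $\eta\sqrt p\le K$, the same bound holds for $B_t$ itself.*

The term $p\gamma/d_p$ is bounded for the FOBI pair. For any other pair it can be made at most one by adding $p\gamma$ times the first scatter to the second, which changes neither the $b_j$ nor $E_1,E_2$. Part (i) with $s=p$ and $\lambda=\eta=0$ concerns ordinary ICS. It shows that the ICS start has $r_0\le C_1\max(\|E_1\|_2,\|E_2\|_2)$ whenever this maximum is at most $c$. Taking $s=p$ and $\eta=0$ therefore gives the following.

**Corollary 1.** *Let $p$ and $k\le p$ be fixed, with $d_j>d_{j+1}$ for $j\le\min(k,p-1)$. Assume that $c_n(S_{ni}-S_i)=O_p(1)$ for $i=1,2$, where $c_n\to\infty$, and that $\bar\lambda_n=\max_j\lambda_{nj}\to0$. Then the error of the aligned minimizer is $O_p(1/c_n+\bar\lambda_n)$, and so is $\sup_t\operatorname{err}(B_t)$ under the ICS start.*

The rate $1/c_n$ thus holds for every $k$ as soon as $c_n\bar\lambda_n=O(1)$. The alignment cannot be omitted. To see this, let $k=p=2$ and $S_{n1}=S_1=I_2$, let $S_{n2}=S_2$ have eigenvectors $(1,\pm1)^\top/\sqrt2$, and let $\lambda_1=\lambda_2\downarrow0$. Comparison with $A=B=I_2$ shows that a minimizer of (1) has $\|B\|_1\le2$ and $B-A\to0$. Hence $B$ approaches the set of signed permutation matrices and stays away from $V$.

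Theorem 1 is proven in Appendix A. Part (i) combines the usual LASSO argument with a curvature inequality of the type used in [22]. For part (ii), we write one round of the algorithm as a subgradient step of length about $\gamma/d_k$, and show that the penalty absorbs both the noise outside $J$ and the effect of renormalization.

### 3.2. The rate of SICS with the FOBI pair

From here on $x_1,\dots,x_n$ is a random sample from the IC model. The numbers $k,K$ are fixed, while $p$, $s$, $\Omega$ and the source distributions may depend on $n$.

**Assumption 2.** The eigenvalues of $\Omega\Omega^\top$ lie in $[1/K,K]$, we have $k<p$ and $\kappa_j-\kappa_{j+1}\ge1/K$ for $j\le k$, and the first $k$ rows of $\Omega^{-1}$ vanish outside $s$ columns.

The remaining rows may be dense and the remaining sources non-Gaussian. We call the sources *sub-exponential* if $\mathbb E\exp(|z_j|/K)\le2$ for all $j$.

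**Theorem 2.** *Let Assumption 2 hold with sub-exponential sources, let $p\to\infty$ with $p\ln^{15}n\le n$, and use the FOBI pair. Put $\rho_n=\sqrt{sp\ln p/n}$.*

*(i) Let $\rho_n\to0$ and $\lambda_j=C_2\sqrt{p\ln p/n}$, with $C_2$ a large enough constant. With probability tending to one, every aligned minimizer has error at most $C\rho_n$. If $n/p^2\to\infty$, the same holds for $B_t^*$ under the ICS start, for all $t\ge Cp\ln n$.*

*Assume next that $k=1$, $\Omega$ is orthogonal and $z_2,\dots,z_p$ are Gaussian.*

*(ii) Let $b_1$ have exactly $s$ non-zero elements, each at least $1/(K\sqrt s)$ in absolute value, and let $\|b_1\|_1^2\le(1-1/K)s$. Assume that $s\le p^{1-a}$ and $n\ge sp^{1+a}$ for a fixed $a>0$. Then*
$$\inf\operatorname{err}(\beta)\gtrsim_p\rho_n,$$
*where the infimum is over all $\lambda_1\ge0$ and all $\beta$ that belong to a minimizer of (1) or to a fixed point of the algorithm.*

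*(iii) The error of unpenalized FOBI is both $O_p$ and $\gtrsim_p$ of $\min(1,p/\sqrt n)$.*

The condition on $\|b_1\|_1$ says that the non-zero loadings are not all of nearly equal size. Since (ii) is uniform in $\lambda_1$, it also covers data-driven penalties. By (i) and (iii), for $n\gg p^2$ the penalty multiplies the error of FOBI by a factor of order $\sqrt{s\ln p/p}$.

The main step, given in Appendix B, is to show that the error of $S_{n2}-pS_{n1}$ is $(C\sqrt{p\ln p/n},0)$-small. We write this matrix in terms of leverages and use a leave-one-out martingale. The lower bounds are proven in Appendix C from the stationarity equations.

### 3.3. A robust pair with the minimax rate

The extra factor $\sqrt p$ in Theorem 2 arises because the FOBI weight, the squared Mahalanobis distance, sums over all $p$ sources. We now restrict it to $k$ pilot directions and estimate all moments robustly. The construction combines the cumulant matrices of [5] with the idea of [1] of fitting a quartic form to robust directional moments.

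Let an adversary, who sees the sample, replace at most $\varepsilon n$ observations. We consider two tail conditions:

- (P) $\mathbb E|z_j|^q\le K$ for all $j$ and a fixed $q>8$. Put $L(x)=x^{-4/q}$.
- (E) The sources are sub-exponential. Put $L(x)=C_3\ln^4(1/x)$.

Let $\psi(x)=xL(x)$ and $\psi(0)=0$. The construction uses $K,s,\varepsilon$, the tail condition, and constants $C_3,\dots,C_6$ chosen large enough in this order.

1. Put $y_i=(x_{2i}-x_{2i-1})/\sqrt2$ for $i\le n/2$, and $\nu(u)=\|u\|_0\ln p/n$. For unit vectors $u$ with $\nu(u)+\varepsilon\le1/2$ and for $r\in\{2,4\}$, let $m_r(u)$ be the average of $\min\{(u^\top y_i)^r,L(\nu(u)+\varepsilon)\}$.
2. Choose a symmetric $S_{n1}$ with eigenvalues in $[1/K,K]$ and a quartic form $T$ bounded by $C_4$ on the unit sphere, such that for all these $u$,
$$\max\{|u^\top S_{n1}u-m_2(u)|,\ |T(u)-m_4(u)|\}\le C_4\{\sqrt{\nu(u)}+\psi(\varepsilon)\}.$$
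If there is no such choice, take $S_{n1}=I_p$ and $T=0$.
3. Put $\hat\kappa(u)=2\{T(u)-3(u^\top S_{n1}u)^2\}$. Let $U=(u_1,\dots,u_k)$ maximize $\sum_l\hat\kappa(u_l)$ among matrices with $U^\top S_{n1}U=I_k$ and at most $s$ non-zero rows.
4. Put $S_{n2}=C_5\,p\,S_{n1}+\frac1{12}\sum_{l=1}^k\nabla^2\hat\kappa(u_l)$.

In the next theorem the $b_j^\top$ are again the rows of $\Omega^{-1}$.

**Theorem 3.** *Let Assumption 2 and either (P) or (E) hold, let $\kappa_k\ge1/K$, and let $s\ln p/n+\varepsilon\le c$.*

*(i) Use the above pair and $\lambda_j=C_6\sqrt{\ln p/n}$. With probability at least $1-1/p$, every aligned minimizer satisfies*
$$\operatorname{err}(B)\le C\Big\{\sqrt{\frac{s\ln p}{n}}+\psi(\varepsilon)\Big\}.$$

*(ii) Let $k=1$ and $2\le s\le p^{1-a}$ for a fixed $a>0$, and let $K$ and $p$ be large enough. For every estimator there are a model satisfying the assumptions and an adversary under which the error is at least $c(\sqrt{s\ln p/n}+\varepsilon)$ with probability at least $1/4$.*

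The proof is in Appendix D.

## 4. Discussion

The rate of SICS in high dimension is decided by the scatter pair. Three matters remain open. First, the pair in Section 3.3 involves an exhaustive search, and we make no claim about computing it in polynomial time. It is also not affine equivariant, but for $p\ge n-1$ equivariant scatters are proportional to the sample covariance matrix [19]. Second, the contamination terms in Theorem 3 differ by a logarithmic factor under (E) and by $\varepsilon^{-4/q}$ under (P). Third, Theorem 1 and Corollary 1 apply to the symmetrized $M$-estimators used in [11], but we have not determined their $\eta$ when $p\to\infty$.

## Appendix A. Proof of Theorem 1

Dividing $S_2$, $S_{n2}$ and the $\lambda_j$ by $\gamma$, we may assume that $\gamma=1$. Write $G=S_{n1}$, $M=S_{n2}$ and $\theta=d_k-1$, so that $\theta\ge1$ and $\theta\asymp d_p$. The definition of $R$ gives
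$$\lambda\sqrt s+\delta\le R,\qquad\lambda\sqrt p\lesssim R\sqrt\theta,\tag{A.1}$$
and the same bounds hold with $\eta$ in place of $\lambda$. Throughout, $c$ is taken small enough and $C_0$ large enough. No other constant depends on them. We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$ and $\|Y\|_G=\|G^{1/2}Y\|_F$.

**Lemma 1.** *Let $\hat V=V(V^\top GV)^{-1/2}$ and $D=\operatorname{diag}(d_j-\theta)_{j\le k}\succeq I_k$. Then $\|\hat V-V\|_F\lesssim R$, the smallest eigenvalue of $M$ is $\gtrsim\theta$, and*
$$M=\theta G+H+E,\qquad H=G\hat VD\hat V^\top G-Q,$$
*where $Q\succeq0$, $Q\hat V=0$, $\|Q\|_2\lesssim1$, $\|E\|_2\lesssim R\sqrt\theta$ and*
$$|u^\top Ev|\lesssim\eta(\|u_{J^c}\|_1\|v\|+\|u\|\|v_{J^c}\|_1)+R\|u\|\|v\|.\tag{A.2}$$

*Proof.* We first show (A.2) for $E_1$ and $E_2$. For unit vectors $u,v$, let $m=\lceil\max(\|u\|_1,\|v\|_1)^2\rceil$. Split each vector into blocks of $m$ coordinates in order of decreasing magnitude. The Euclidean norms of the blocks of $u$ sum to at most $1+\|u\|_1/\sqrt m\le2$, and likewise for $v$. Principal submatrices of $E_i$ of size at most $2m$ have norm at most $\eta\sqrt{2m}+\delta$. Hence $|u^\top E_iv|\le8\eta\max(\|u\|_1,\|v\|_1)+4\delta$. Now (A.2) follows from $\|u_J\|_1,\|v_J\|_1\le\sqrt s$ and (A.1).

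In particular $\|V^\top GV-I_k\|_2\lesssim R$, so $\|\hat V-V\|_F\lesssim R$ and
$$\|u^\top(G\hat V-S_1V)\|\lesssim\eta\|u_{J^c}\|_1+R\|u\|.$$
Put $Q=\sum_{j>k}(\theta-d_j)S_1b_jb_j^\top S_1$. It has the stated properties, and $S_2-\theta S_1=S_1VDV^\top S_1-Q$. Therefore
$$E=E_1+E_2+S_1VDV^\top S_1-G\hat VD\hat V^\top G,$$
which satisfies (A.2). The bound on $\|E\|_2$ follows from (A.1). Finally, $M-d_pG\succeq E_2+(d_k-d_p)E_1\succeq-CR\sqrt\theta I_p$. ∎

We parametrize by $U=G^{-1/2}A$, so that $U^\top GU=I_k$. Up to a constant, (1) equals
$$\|M^{1/2}(B-U)\|_F^2-\operatorname{tr}\{U^\top(H+E)U\}+\operatorname{pen}(B),\qquad\operatorname{pen}(B)=\sum_j\lambda_j\|\beta_j\|_1.\tag{A.3}$$
Let $P=\hat V\hat V^\top G$ be the $G$-orthogonal projection onto the column space of $V$, and put
$$X=\hat V^\top GU,\qquad T=(I_p-P)U,\qquad e=\|T\|_G,\qquad h=\|U_{J^c}\|_1=\|T_{J^c}\|_1.$$
The lower bound on the $\lambda_j$ will be used only on the rows $J^c$, which is why it is not needed when $s=p$.

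We have $X^\top X=I_k-T^\top GT$, so the singular values $\sigma_j$ of $X$ are at most one and $\sum_j(1-\sigma_j^2)=e^2$. If $O$ is an orthogonal polar factor of $X$ and $W=\hat VO$, then
$$\|U-W\|_G^2=e^2+\sum_j(1-\sigma_j)^2\le2e^2.\tag{A.4}$$

**Lemma 2.** *Let $B$ minimize (A.3) for a given $U$, and put $\Xi=M(U-B)$. Then the elements of $\Xi$ are at most $\lambda/2$ in absolute value, and*
$$\|\Xi\|_F\lesssim R\sqrt\theta,\qquad\|B-U\|_F\lesssim R,\qquad\lambda\|B-U\|_1\lesssim R^2,$$
$$\langle T,\Xi\rangle\ge\frac{\lambda h}{2K}-C(Re+R^2).$$
*If $G^{1/2}U$ is aligned, then $\operatorname{err}(U)\lesssim e+R+\eta h$.*

*Proof.* The $j$th column of $\Xi$ is $\lambda_j/2$ times a subgradient of $\|\cdot\|_1$ at $\beta_j$. With (A.1), this gives the bounds on $\Xi$. Then $\|B-U\|_F\lesssim R/\sqrt\theta$ by Lemma 1, and $\lambda\|B-U\|_1\lesssim\lambda\sqrt p\,R/\sqrt\theta\lesssim R^2$. Moreover, $|\langle T_J,\Xi_J\rangle|\lesssim\lambda\sqrt s\,e\le Re$ and
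$$\langle U_{J^c},\Xi_{J^c}\rangle\ge\frac\lambda{2K}\|B_{J^c}\|_1-CR^2\ge\frac{\lambda h}{2K}-CR^2 .$$

In the aligned case $U^\top(H+E)U$ is diagonal with non-increasing diagonal. By (A.2) and (A.4), it is within $C(e+R+\eta h)$ of $W^\top HW=O^\top DO$. The diagonal elements of $D$ decrease with gaps of at least one. By the Davis–Kahan theorem [23], $O$ is thus within $C(e+R+\eta h)$ of a diagonal sign matrix. The claim follows from (A.4) and $\|\hat V-V\|_F\lesssim R$. ∎

*Proof of Theorem 1(i).* Let $(U,B)$ minimize (A.3). Comparing it with $(W,W)$ and using Lemma 2, (A.4) and $W_{J^c}=0$, we get
$$\operatorname{tr}\{W^\top(H+E)W\}-\operatorname{tr}\{U^\top(H+E)U\}\le\operatorname{pen}(W)-\operatorname{pen}(U)+CR^2\le C(Re+R^2)-\lambda h/K.$$
On the left, $H$ contributes
$$\operatorname{tr}\{D(I_k-XX^\top)\}+\operatorname{tr}(T^\top QT)\ge k-\|X\|_F^2=e^2.$$
The contribution of $E$ is $\langle W-U,E(W+U)\rangle$, which is at most $C(\eta h+Re)$ in absolute value. As $\lambda\ge C_0\eta$, we obtain $e^2+\lambda h/(2K)\lesssim Re+R^2$. Hence $e\lesssim R$ and $\eta h\lesssim R^2$. The aligning rotation preserves $e$ and $\|B-U\|_F$, and multiplies $h$ by at most $\sqrt k$. Lemma 2 completes the proof. ∎

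The next lemma describes one round of the algorithm.

**Lemma 3.** *If $e$ is below a small enough constant, the next iterate $U_+$ is well defined and its value $e_+$ satisfies*
$$(\theta+1)e_+^2+\frac{\lambda h}{4K}\le\Big(\theta+\frac12\Big)e^2+CR^2.\tag{A.5}$$

*Proof.* Let $Y=G^{-1}MB=G^{-1}(MU-\Xi)$, and let $\sigma$ be the smallest singular value of $G^{1/2}Y$. Up to a rotation, $U_+=Y(Y^\top GY)^{-1/2}$. Thus $\sigma e_+\le\|(I_p-P)Y\|_G$.

We first bound $\sigma$. We have $U^\top HU=X^\top DX-T^\top QT\succeq(1-Ce^2)I_k$, while $U^\top EU$ and $U^\top\Xi$ have norm $\lesssim R+\lambda h$. Therefore
$$\sigma\ge\min_{\|v\|=1}v^\top U^\top GYv\ge\theta+\tfrac12-C\lambda h.$$
Since $\lambda h\lesssim R\sqrt\theta$, it follows that $\sigma\ge\theta/2$ and $\sigma^2\ge\theta(\theta+1-C\lambda h)$.

Next,
$$(I_p-P)Y=(\theta I_p-G^{-1}Q)T+F,\qquad F=(I_p-P)G^{-1}(EU-\Xi),$$
and $\|F\|_G\lesssim R\sqrt\theta$. The map $G^{-1}Q$ is self-adjoint for the $G$-inner product and preserves the range of $I_p-P$. For $v$ in this range,
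$$0\le v^\top Qv=v^\top(\theta G+E-M)v\le2\theta\,v^\top Gv.$$
Hence $\|(\theta I_p-G^{-1}Q)T\|_G\le\theta e$. Expanding the square and using (A.2), Lemma 2 and $\lambda\ge C_0\eta$, we get
$$\begin{aligned}\|(I_p-P)Y\|_G^2&\le\theta^2e^2+2\theta\langle T,EU-\Xi\rangle+Ce\|F\|_G+\|F\|_G^2\\&\le\theta\Big\{\theta e^2+C(Re+R^2)-\frac{\lambda h}{2K}\Big\}.\end{aligned}$$
The bound $\sigma\ge\theta/2$ now gives $e_+\lesssim e+R$. The second bound on $\sigma$ gives
$$(\theta+1)e_+^2+\Big(\frac1{2K}-Ce_+^2\Big)\lambda h\le\theta e^2+C(Re+R^2).$$
As $e_+$ is small and $CRe\le e^2/2+C^2R^2/2$, this is (A.5). ∎

*Proof of Theorem 1(ii).* We have $e_0\lesssim r_0$ and $\theta+1=d_k$. By induction, (A.5) gives
$$e_t^2\le\{1-1/(2d_k)\}^te_0^2+2CR^2,$$
so Lemma 3 applies at every step. By Lemma 2, $\operatorname{err}(B_t)\lesssim e_t+R+\eta h_t$. If $\eta\sqrt p\le K$, then $\eta h_t\lesssim e_t$ and the bound for $B_t$ follows.

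In general, we sum (A.5) over $r=t,\dots,t+w-1$. Since $w\ge\theta+1$, some $r$ in this range has $\lambda h_r\lesssim e_t^2+R^2$, and hence $\lambda\|B_r\|_1\lesssim e_t^2+R$. The index $r^*$ of $B_t^*$ therefore satisfies
$$\eta h_{r^*}\le\lambda\|B_t^*\|_1+CR^2\lesssim e_t^2+R.\qquad∎$$

## Appendix B. Proof of Theorem 2(i)

Put $\ell=\ln n$ and $\eta=\sqrt{p\ln p/n}$. Let $z_i$ now denote the source vector of the $i$th observation, and let $y_i=(1,z_i^\top)^\top$. Let $h_i$ be the $i$th diagonal element of the orthogonal projection onto the column space of $(y_1,\dots,y_n)^\top$, and put $g_i=h_i-(p+1)/n$.

**Lemma 4.** *Let $\Delta=(S_{n2}-pS_{n1})-(S_2-pS_1)$. With probability tending to one, $\|S_{n1}-S_1\|_2\lesssim\eta$, the matrix $\Delta$ is $(C\eta,0)$-small, and $\|\Delta\|_2\lesssim p/\sqrt n$. Moreover,*
$$\frac1n\sum_i\{ng_i-(\|z_i\|^2-p)\}^4=o_p(p^2).\tag{B.1}$$

Given the lemma, Assumption 1 holds with $\gamma=1/K$, with $(C\eta,0)$ and with a larger constant in place of $K$, because $\gamma E_2=\Delta-(2+\kappa_k)E_1$. Since $d_p\ge p$, we have $R\lesssim\rho_n$. If $n/p^2\to\infty$, the ICS start has $r_0\lesssim p/\sqrt n\to0$. Theorem 2(i) thus follows from Theorem 1, and so does the upper bound in Theorem 2(iii).

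We prove Lemma 4 in five steps, always for large $n$. The Bernstein, matrix Bernstein and Hanson–Wright inequalities and the net arguments are used as in [21].

**Step 1: Truncation.** With probability at least $1-2n^{-8}$, all $|z_{ij}|\le10K\ell$. Conditioning on this event preserves independence and changes the first four moments by $O(n^{-5})$. After restandardizing the sources, we again have an IC model. Its matrices $S_1$ and $S_2-pS_1=\Omega\operatorname{diag}(2+\kappa_j)\Omega^\top$ differ from the original ones by $O(n^{-5})$ in spectral norm, the $h_i$ are unchanged, and the $\|z_i\|^2$ change by $o(1)$. We may therefore assume that the sources, besides being uniformly sub-exponential, are bounded by $C\ell$.

Let $y=(1,z^\top)^\top$ be a generic row. Then $\mathbb Eyy^\top=I_{p+1}$. For unit $v$, the variable $v^\top y$ has sub-exponential norm $O(1)$ and sub-Gaussian norm $O(\ell)$. For a fixed symmetric $N$, the moment bound for quadratic forms [2, Lemma B.26] and the Hanson–Wright inequality give
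$$\|y^\top Ny-\operatorname{tr}N\|_{L^8}\lesssim\|N\|_F,\qquad\|y^\top Ny-\operatorname{tr}N\|_{\psi_1}\lesssim\ell^2\|N\|_F,\tag{B.2}$$
where $\psi_1$ denotes the sub-exponential norm.

We have $\|y\|^2\lesssim p\ell^2$ and $\|\mathbb E\|y\|^2yy^\top\|_2\lesssim p$. By the matrix Bernstein inequality, $\|n^{-1}\sum_iy_iy_i^\top-I\|_2\lesssim\eta$ both in expectation and with probability tending to one. This proves the claim on $S_{n1}$.

**Step 2: Leverages.** Let $A_i=\sum_{l\ne i}y_ly_l^\top$ and $\tau_i=\operatorname{tr}A_i^{-1}$. We claim that there is a number $\tau_0$ such that the event
$$\mathcal G_i=\{\|A_i/n-I\|_2\le1/\ell,\ \ |\tau_i-\tau_0|\le\sqrt p/(n\ell)\}$$
fails with probability at most $\exp(-cn/\ell^6)$. For the first condition this follows from a net and Bernstein's inequality.

For the second we argue as in [10]. Let $f(x)=\max(|x|,1/2)^{-2}$ and $f_2(x)=16(|x|-1/2)_+$. Both $f_1=f+f_2$ and $f_2$ are even, convex and $16$-Lipschitz. Let $\sigma_j$ be the singular values of the matrix with rows $y_l^\top/\sqrt n$, $l\ne i$. Each sum $\sum_jf_r(\sigma_j)$ is a convex function of the $z_{lj}$ [26], with Lipschitz constant $16\sqrt{(p+1)/n}$. By Talagrand's inequality for convex Lipschitz functions of independent bounded variables [3], it is within $\sqrt p/(2\ell)$ of its median, except with probability $4\exp(-cn/\ell^4)$. Under the first condition $n\tau_i=\sum_j(f_1-f_2)(\sigma_j)$, which proves the claim.

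Let $\mathbb E^{(i)}$ denote expectation over $z_i$ alone. Put $Q_i=y_i^\top A_i^{-1}y_i$ and $\varphi(x)=x/(1+x)$. On $\mathcal G_i$, the Sherman–Morrison formula gives
$$h_i=\varphi(Q_i)=\varphi(\tau_i)+\frac{Q_i-\tau_i}{(1+\tau_i)^2}+O\{(Q_i-\tau_i)^2\}.\tag{B.3}$$
On this event $\tau_i\lesssim p/n$, $\|A_i^{-1}\|_F\lesssim\sqrt p/n$ and $\|nA_i^{-1}-I\|_F\lesssim\sqrt p/\ell$. Hence, by (B.2),
$$\|nh_i-n\varphi(\tau_0)-(\|z_i\|^2-p)\|_{L^4}\lesssim\sqrt p/\ell.$$
The complement of $\mathcal G_i$ contributes negligibly here, since the variable is polynomially bounded.

The sum of the $h_i$ is the rank of the data matrix, so $n\mathbb Eh_i=p+1$ up to an error smaller than any power of $1/n$. Taking expectations above gives $n\varphi(\tau_0)=p+1+O(\sqrt p/\ell)$, and (B.1) follows. Since $\varphi$ is 1-Lipschitz on $[0,\infty)$, we also have on $\mathcal G_i$, conditionally on the other observations,
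$$\|g_i\|_{L^8}\lesssim\sqrt p/n,\qquad\|g_i\|_{\psi_1}\lesssim\ell^2\sqrt p/n.\tag{B.4}$$
In particular, $\max_i|g_i|\le\ell^4\sqrt p/n$ with probability tending to one.

**Step 3: Means.** For a function $w$, write $F_w=\sum_ig_iw(z_i)$. Index the coordinates of $y$ by $0,\dots,p$, and let $N'$ be $N$ without its zeroth row and column. Independence gives
$$\operatorname{Cov}\{y^\top Ny,(v^\top z)^2\}=2v^\top N'v+\sum_{j\ge1}(\kappa_jN_{jj}+2N_{0j}\mathbb Ez_{1j}^3)v_j^2,$$
$$\operatorname{Cov}(y^\top Ny,e_j^\top z)=2N_{0j}+N_{jj}\mathbb Ez_{1j}^3 .$$
For $\|v\|\lesssim1$, both are $O(\|N\|_2)$. Let $w$ be either of these two functions of $z$. Up to a negligible term, $\mathbb EF_w=n\mathbb E[h_1\{w(z_1)-\mathbb Ew\}]$. Inserting (B.3) on $\mathcal G_1$, we get
$$\mathbb EF_w=\operatorname{Cov}(\|z\|^2,w)+O(\mathbb E\|A_1/n-I\|_2+p/n)=\operatorname{Cov}(\|z\|^2,w)+O(\eta).\tag{B.5}$$
The leading term is $\sum_j(2+\kappa_j)v_j^2$ in the first case and $O(1)$ in the second.

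**Step 4: Concentration.** We show that if $|w|\le\ell^4$ and $\|w(z)\|_{L^8}\lesssim1$, then
$$\mathbb P\big(|F_w-\mathbb EF_w|>C\sqrt{qp/n}\big)\le Ce^{-q},\qquad1\le q\le p\ell^2.\tag{B.6}$$
Write $w_l=w(z_l)$ and $\mathcal H_i=\mathcal G_i\cap\{\sum_{l\ne i}w_l^2\|y_l\|^2\le Cnp\}$. The summands have mean $O(p)$ and are bounded by $C\ell^{10}p$. Hence $\mathbb P(\mathcal H_i^c)\le\pi:=\exp(-cn/\ell^{10})$.

Let $\Pi$ be the projection matrix of the sample without observation $i$, and put $F_{-i}=\sum_{l\ne i}\{\Pi_{ll}-(p+1)/n\}w_l$. Deleting an observation cannot decrease any other leverage, and it increases their sum by at most one. Thus always $|F_w-F_{-i}|\le2\ell^4$. On $\mathcal H_i$, the Sherman–Morrison formula gives
$$F_w-F_{-i}=g_iw_i-\frac{y_i^\top Wy_i}{1+Q_i},\qquad W=A_i^{-1}\Big(\sum_{l\ne i}w_ly_ly_l^\top\Big)A_i^{-1}.$$
Here $|\operatorname{tr}W|\le\ell^4\tau_i\le1$. Since $\Pi_{ll}\le2\|y_l\|^2/n$, we also have
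$$\|W\|_F^2\lesssim\frac1{n^2}\sum_{l,l'}w_lw_{l'}\Pi_{ll'}^2\le\frac1{n^2}\sum_lw_l^2\Pi_{ll}\lesssim\frac p{n^2}.$$
The fraction above differs from $\operatorname{tr}W/(1+\tau_i)$ by at most $|y_i^\top Wy_i-\operatorname{tr}W|+|Q_i-\tau_i|$. By (B.2) and (B.4), on $\mathcal H_i$ the variable $D_i=F_w-\mathbb E^{(i)}F_w$ therefore has conditional $L^4$-norm $O(\sqrt p/n)$ and conditional $\psi_1$-norm $O(\ell^6\sqrt p/n)$.

Take $t=\pm\sqrt{qn/p}$. As $q\le n/\ell^{13}$, we have $|t|\ell^6\sqrt p/n\to0$. So, on $\mathcal H_i$, the Cauchy–Schwarz inequality gives
$$\mathbb E^{(i)}e^{tD_i}\le1+t^2\,\mathbb E^{(i)}(D_i^2e^{|tD_i|})\le1+Cq/n.$$
Outside $\mathcal H_i$ we use $|tD_i|\le4\ell^5\sqrt n$.

Let $\mathbb E_i$ and $\mathbb P_i$ denote conditioning on $z_1,\dots,z_i$. The martingale differences of $F_w$ are $\mathbb E_iD_i$, and Jensen's inequality gives
$$\mathbb E_{i-1}\exp(t\,\mathbb E_iD_i)\le1+Cq/n+\exp(4\ell^5\sqrt n)\,\mathbb P_{i-1}(\mathcal H_i^c).$$
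Except with probability $n\sqrt\pi\le e^{-q}$, all $\mathbb P_{i-1}(\mathcal H_i^c)\le\sqrt\pi$. The product of the left-hand sides is then at most $e^{Cq}$. The ratio of $\exp\{t(F_w-\mathbb EF_w)\}$ to this product has mean one, so Markov's inequality yields (B.6).

We extend the bound to $w=(v^\top z)^2$ with $\|v\|\lesssim1$. It applies to $\min(w,\ell^4)$. For $w'=(w-\ell^4)_+$, the sub-Gaussian tail of $v^\top z$ gives $\mathbb E\exp(cw'/\ell^2)\le1+Ce^{-c\ell^2}$. Hence $\mathbb EF_{w'}$ is negligible, and $\sum_iw'(z_i)\lesssim\ell^2q$ except with probability $Ce^{-q}$. On the event $\max_i|g_i|\le\ell^4\sqrt p/n$, which does not depend on $v$, we then have
$$|F_{w'}|\lesssim\ell^6q\sqrt p/n\le\sqrt{qp/n}.$$
So (B.6), intersected with this event, holds also for $w=(v^\top z)^2$.

**Step 5: Conclusion.** When the data matrix has full rank, the squared Mahalanobis distance of $x_i$ is $nh_i-1$, and $\sum_ig_i=0$. With $\alpha=\sum_ig_iz_i$, we get
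$$S_{n2}-pS_{n1}=\Omega\Big(\sum_ig_iz_iz_i^\top-\alpha\bar z^\top-\bar z\alpha^\top\Big)\Omega^\top.$$

For each $m\le p$ and each set of $m$ coordinates, take a $1/4$-net of the corresponding unit sphere with at most $9^m$ points. Apply (B.5) and Step 4 to $v=\Omega^\top u$ for all net points $u$, with $q=3m\ln p$. The total failure probability is at most $o(1)+C\sum_m(9p)^mp^{-3m}\to0$. Hence $\Omega(\sum_ig_iz_iz_i^\top)\Omega^\top-(S_2-pS_1)$ is $(C\eta,0)$-small. A net of the whole sphere and $q=3p$ bound its spectral norm by $Cp/\sqrt n$.

It remains to treat the centering. By (B.5) and (B.6) with $q=2\ln p$, all coordinates of $\alpha$ are $O(1)$, so $\|\alpha\|\lesssim\sqrt p$. By Bernstein's inequality all coordinates of $\Omega\bar z$ are $O(\sqrt{\ln p/n})$, and by Chebyshev's inequality $\|\bar z\|\lesssim\sqrt{p/n}$. All three statements hold with probability tending to one. The centering term is thus $(C\eta,0)$-small, with spectral norm $O(p/\sqrt n)$. This proves Lemma 4. ∎

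## Appendix C. Proof of the lower bounds in Theorem 2

Write $G=S_{n1}$, $M=S_{n2}$, $b=b_1$, $\lambda=\lambda_1$ and $\eta=\sqrt{p\ln p/n}$. Put
$$\hat d=\frac{b^\top Mb}{b^\top Gb},\qquad N=M-\hat dG,\qquad g=Nb,$$
so that $b^\top g=0$. By Lemma 4, $|\hat d-d_1|\lesssim\min(\eta\sqrt s,p/\sqrt n)$. Hence, with probability tending to one,
$$\|G-I_p\|_2=o(1),\quad\hat d\asymp p,\quad\|N\|_2\lesssim1+\frac p{\sqrt n}=o(\sqrt p),\quad|u^\top Nv|\lesssim1+\eta\sqrt m,\tag{C.1}$$
the last bound holding for all $m\ge s$ and all $m$-sparse unit vectors $u,v$.

**Lemma 5.** $\|g\|\gtrsim_p p/\sqrt n$.

*Proof.* We may take $\Omega=I_p$. Apply the Gram–Schmidt process to the constant vector and the $p$ data columns, obtaining $q_0,\dots,q_p\in\mathbb R^n$. Then $h_i=\sum_jq_{ji}^2$. Let $v_j$ be the loading vector whose centered scores are $\sqrt nq_j$. The $v_j$ form a $G$-orthonormal basis with $v_1=b/\sqrt{G_{11}}$. Thus
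$$g^\top G^{-1}g=G_{11}\sum_{j\ge2}t_j^2,\qquad t_j=v_j^\top Mv_1=n\sum_ih_iq_{1i}q_{ji}.$$
Given the first column, $(q_2,\dots,q_p)$ is a uniformly distributed orthonormal frame in $\{q_0,q_1\}^\perp$. So the $t_j$ are exchangeable, and $t_p^2=O_p(p^{-1})\sum_{j\ge2}t_j^2$ by Markov's inequality. It suffices to show that $|t_p|\gtrsim_p\sqrt{p/n}$.

Let $P_0$ be the projection onto the span of $q_0,\dots,q_{p-1}$, with diagonal elements $h_i^0$. Then
$$t_p=q_p^\top f+n\sum_iq_{1i}q_{pi}^3,\qquad f_i=(nh_i^0-p)q_{1i}.$$
Given the first $p-1$ columns, $q_p=\zeta/\|\zeta\|$ with $\zeta\sim N(0,I_n-P_0)$. The sum $\sum_iq_{1i}\zeta_i^3$ has mean zero and, by the Gaussian Poincaré inequality, variance at most 27. The second term of $t_p$ is therefore $O_p(n^{-1/2})$. The first term has absolute value $\gtrsim_p\|(I_n-P_0)f\|/\sqrt n$.

Let $z_i^0$ and $y_i^0$ be $z_i$ and $y_i$ without their last coordinate. Put $\chi_i=\|z_i^0\|^2-p+1$ and $f_i^*=\chi_iz_{i1}/\sqrt n$. By (B.1) in dimension $p-1$ and the Cauchy–Schwarz inequality, $\|f-f^*\|^2=o_p(p)$. By Chebyshev's inequality, $\|f^*\|^2=(2+o_p(1))p$. The vector $\mathbb E(\chi_iz_{i1}y_i^0)$ equals $(\mathbb Ez_{i1}^3,\kappa_1+2,0,\dots,0)^\top$, so $\mathbb E\|\sum_if_i^*y_i^0\|^2\lesssim n+p^2$. Since $\sum_iy_i^0y_i^{0\top}\succeq nI/2$ with probability tending to one,
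$$\|P_0f^*\|^2=O_p(1+p^2/n)=o_p(p).$$
Hence $\|(I_n-P_0)f\|^2=(2+o_p(1))p$, and the lemma follows. ∎

*Proof of Theorem 2(iii).* The FOBI estimate $u$ satisfies $u^\top Gu=1$ and $Nu+\mu Gu=0$ for some scalar $\mu$. Suppose that $e=\|u-b\|\le1/4$. Multiplying by $b^\top$ gives $|\mu|\le2|g^\top(u-b)|\le2\|g\|e$. Thus $\|g\|\le\|N\|_2e+(2+o(1))\|g\|e$, and so $e\gtrsim\|g\|/\|N\|_2$. Lemma 5 and (C.1) give the claim. ∎

*Proof of Theorem 2(ii).* The distribution of $g$ is invariant under orthogonal maps fixing $b$. We can therefore write $g=\sigma(I_p-bb^\top)\zeta$, where $\zeta\sim N(0,I_p)$ and $\sigma\ge0$ is random. By Lemma 5, outside an event of arbitrarily small probability,
$$\eta\lesssim\sigma\sqrt{\ln p}.\tag{C.2}$$
The constants below may depend on this probability. We have $g_{J^c}=\sigma\zeta_{J^c}$, and $\|g_J\|\le\sigma\sqrt s(\ln p)^{1/4}$ with probability tending to one.

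Let $\Gamma_j$ be the root mean square of the $j$ largest $|\zeta_i|$, $i\notin J$. For fixed $t\in[0,1)$, the number of these $|\zeta_i|$ above $\sqrt{2t\ln p}$ is $p^{1-t+o_p(1)}$ by Chebyshev's inequality. With probability tending to one, none exceeds $\sqrt{2\ln p}$. By monotonicity, uniformly in $1\le j\le p-s$,
$$\Gamma_j=\sqrt{2\ln(p/j)}+o_p(\sqrt{\ln p}).\tag{C.3}$$
The rest of the argument is deterministic on these events, and all its estimates are uniform in $\lambda$.

Let $\beta$ be as in the theorem, with its sign chosen so that $e=\|\beta-b\|=\operatorname{err}(\beta)$. We may assume that $e\le\eta\sqrt s\le p^{-a/2}\sqrt{\ln p}$, since otherwise there is nothing to prove. Stationarity gives a vector $u$ with $u^\top Gu=1$ such that

- $M\beta$ is a positive multiple of $Gu$, and
- $\xi=M(u-\beta)$ is $\lambda/2$ times a subgradient of $\|\cdot\|_1$ at $\beta$.

As $u$ is proportional to $\hat d\beta+G^{-1}N\beta$, (C.1) gives $\|u-b\|=o(1)$. Also $\|u-\beta\|\lesssim\lambda/\sqrt p$, so $\|N(u-\beta)\|=o(\lambda)$. For some scalar $\mu$,
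$$\xi=Nu+\mu Gu=g+\mu b+r,\qquad r=N(\beta-b)+N(u-\beta)+\mu(Gu-b).$$

Let $I$ be the union of $J$ and the support of $\beta$. Put $m=|I|$ and $\omega=(1+\eta\sqrt m)e$. For $|I'|\le m$, (C.1) gives $\|r_{I'}\|\le C\omega+o(\lambda)+o(|\mu|)$. Since $\mu=b^\top\xi-b^\top r$, it follows that $|\mu|\lesssim\lambda\sqrt s+\omega$. Therefore
$$\|r_{I'}\|\le C\omega+o(\lambda\sqrt s)\qquad\text{whenever }|I'|\le m.\tag{C.4}$$
Applying this to the $j$ largest coordinates of $g_{J^c}$ gives
$$\sigma\Gamma_j\le(1+o(1))\lambda/2+C\omega/\sqrt j,\qquad s\le j\le\min(m,p-s).\tag{C.5}$$

We first rule out the case $\eta\sqrt m>1$. In this case $m>sp^a/\ln p$ and $\omega\le2\eta\sqrt m\,e$. On the $m-s$ coordinates of $I\setminus J$ we have $|\xi_i|=\lambda/2$, so (C.4) yields
$$(1-o(1))\lambda/2\le\sigma\Gamma_{m-s}+C\eta e.$$
Take $j=\lceil mp^{-a/2}\rceil$ in (C.5). Then $\omega/\sqrt j\le2\eta p^{a/4}e=o(\eta)$. With (C.2), the two inequalities give $\Gamma_j-\Gamma_{m-s}\le o(\sqrt{\ln p})$. But (C.3) gives $\Gamma_j-\Gamma_{m-s}\ge(a/4)\sqrt{\ln p}$, a contradiction.

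Hence $\omega\le2e$. Let $v=\operatorname{sign}(b)-\|b\|_1b$. This vector is supported on $J$, is orthogonal to $b$, and satisfies
$$v^\top\operatorname{sign}(b)=\|v\|^2=s-\|b\|_1^2\in[s/K,s].$$
The signs of $\beta$ and $b$ differ on at most $K^2se^2$ coordinates of $J$. Thus $v^\top\xi\ge\lambda s/(2K)-K\lambda se$. On the other hand, $v^\top\xi\le\sqrt s(\|g_J\|+\|r_J\|)$. By (C.4), we conclude that $\lambda\sqrt s\lesssim\|g_J\|+e$. Now (C.5) with $j=s$ gives
$$\sigma\sqrt s\,\Gamma_s\lesssim\sigma\sqrt s(\ln p)^{1/4}+e.$$
Since $\Gamma_s\ge\sqrt{a\ln p}$ by (C.3), we obtain $e\gtrsim\sigma\sqrt{s\ln p}\gtrsim\eta\sqrt s=\rho_n$. ∎

## Appendix D. Proof of Theorem 3

Put $\eta=\sqrt{\ln p/n}$, $\xi=\eta\sqrt s+\psi(\varepsilon)$ and $S_1=\Omega\Omega^\top$, and let $\omega_j$ be the columns of $\Omega$. An uncontaminated difference $y$ satisfies $\mathbb E(u^\top y)^2=u^\top S_1u$ and
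$$2\{\mathbb E(u^\top y)^4-3(u^\top S_1u)^2\}=\kappa(u):=\sum_j\kappa_j(\omega_j^\top u)^4.$$

**Lemma 6.** *With probability at least $1-1/p$, all unit vectors $u$ satisfy*
$$|u^\top(S_{n1}-S_1)u|+|\hat\kappa(u)-\kappa(u)|\lesssim\eta\sqrt{\|u\|_0}+\psi(\varepsilon).$$

*Proof.* Fix $m$ such that $x=\nu+\varepsilon\le1/2$, where $\nu=m\eta^2$, and write $L=L(x)$. For unit $u$ and $r\in\{2,4\}$, we have $\mathbb P\{(u^\top y)^r>t\}\le\bar F(t)$. Here $\bar F(t)=\min(1,Ct^{-q/4})$ under (P), by the Marcinkiewicz–Zygmund inequality, and $\bar F(t)=\min\{1,C\exp(-ct^{1/4})\}$ under (E).

The sets $\{y:(u^\top y)^r>t\}$ with $\|u\|_0=m$ are unions of two half-spaces in one of at most $p^m$ coordinate subspaces. By Sauer's lemma they form a class of VC dimension $O(m\ln p)$. For a class of VC dimension $d$ whose sets have probability at most $\bar F$, the expected supremum of the deviations of the empirical probabilities is at most
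$$C\Big\{\sqrt{d\bar F\ln(e/\bar F)/n}+d\ln(e/\bar F)/n\Big\},$$
see [8, Corollary 5.1]. We integrate this bound over $t\in[0,L]$. The function $\sqrt{\bar F\ln(e/\bar F)}$ is integrable on $[0,\infty)$, and $\ln(e/\bar F)\lesssim\ln(1/\nu)$ on $[0,L]$. So the uniform deviation $Z$ of the uncontaminated truncated means from their expectations satisfies
$$\mathbb EZ\lesssim\sqrt\nu+L\nu\ln(1/\nu)\lesssim\sqrt\nu .$$

The truncated functions are bounded by $L$ and have bounded variance. By Bousquet's inequality [3], $Z\lesssim\sqrt\nu+L\nu\lesssim\sqrt\nu$ except with probability $p^{-3m}$. Truncation changes the expectation by at most $\int_L^\infty\bar F\lesssim xL$, and contamination changes the average by at most $3\varepsilon L$. Both are $\lesssim\psi(\nu)+\psi(\varepsilon)\lesssim\sqrt\nu+\psi(\varepsilon)$.

A union bound over $m$ and $r$ shows that, with probability at least $1-1/p$, the true moments are feasible in step 2 of the construction. The triangle inequality then gives the claim when $\nu(u)+\varepsilon\le1/2$. For other $u$ we have $\nu(u)\ge1/4$, and the claim holds because all the forms are bounded. ∎

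*Proof of Theorem 3(i).* We work on the event of Lemma 6. The matrix $V(V^\top S_{n1}V)^{-1/2}$ is feasible in step 3 and is within $C\xi$ of $V$. Hence
$$\sum_l\kappa(u_l)\ge\sum_{j\le k}\kappa_j-C\xi.$$
Put $t_j=\|U^\top\omega_j\|^2$. Since $\|U^\top S_1U-I_k\|_2\le C\xi$, the numbers $t_j'=t_j/(1+C\xi)$ lie in $[0,1]$ and sum to at most $k$. With $\kappa_j^+=\max(\kappa_j,0)$, we have
$$\sum_l\kappa(u_l)\le\sum_j\kappa_j^+t_j^2\le\sum_j\kappa_j^+t_j'+C\xi.$$
The number $\kappa_*=\kappa_k-1/(2K)$ is positive and separates $\kappa_1,\dots,\kappa_k$ from the remaining $\kappa_j^+$ with margin $1/(2K)$. Therefore
$$C\xi\ge\sum_{j\le k}\kappa_j(1-t_j')-\sum_{j>k}\kappa_j^+t_j'\ge\kappa_*\Big(k-\sum_jt_j'\Big)+\frac1{2K}\Big\{\sum_{j\le k}(1-t_j')+\sum_{j>k}t_j'\Big\}.$$
So $t_j=1+O(\xi)$ for $j\le k$, and $t_j=O(\xi)$ for $j>k$.

As Theorem 1 is deterministic, we may apply it with the random matrix
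$$S_2=C_5pS_1+\frac1{12}\sum_l\nabla^2\kappa(u_l)=\Omega\operatorname{diag}(C_5p+\kappa_jt_j)\Omega^\top.$$
Its $k$ leading loadings with respect to $S_1$ are exactly $b_1,\dots,b_k$. Assumption 1(a) and (b) hold with $\gamma=1/(2K)$ and a larger constant in place of $K$, and $d_p\ge p$. The matrix $S_{n2}$ is positive definite because $\hat\kappa$ is bounded on the unit sphere and $C_5$ is large.

Every quartic form $f$ satisfies
$$v^\top\nabla^2f(u)v=f(u+v)+f(u-v)-2f(u)-2f(v).$$
Apply this to $f=\hat\kappa-\kappa$ and the $s$-sparse vectors $u_l$. By Lemma 6, the matrix
$$\gamma E_2=\frac1{12}\sum_l\nabla^2(\hat\kappa-\kappa)(u_l)-\kappa_kt_kE_1$$
is $(C\eta,C\xi)$-small, and so is $E_1$. Theorem 1(i) now applies with $R\lesssim\xi$. ∎

*Proof of Theorem 3(ii).* For a unit vector $b$, let $P_b$ be the distribution that is standardized logistic along $b$ and independent standard Gaussian on $b^\perp$. For $s$-sparse $b$ it satisfies the assumptions. Its density with respect to $N(0,I_p)$ is $\exp\{f(b^\top x)\}$, where $f''$ is bounded. Under $P_b$,
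$$b'^\top x-b^\top x=-\tfrac12\|b-b'\|^2\,b^\top x+\zeta,$$
where $\zeta$ is centered, independent of $b^\top x$, and has variance at most $\|b-b'\|^2$. A second-order Taylor expansion of $f$ gives $\mathrm{KL}(P_b,P_{b'})\lesssim\|b-b'\|^2$.

By [16, Lemma 4.10], there is a set of $(s-1)$-sparse unit vectors $v\in\mathbb R^{p-1}$ with pairwise distances at least $1/2$ and log-cardinality $\gtrsim s\ln p$. Apply Fano's inequality to the vectors $b=(\sqrt{1-t^2},tv^\top)^\top$, with $t$ a small multiple of $\sqrt{s\ln p/n}$. This gives the first term of the lower bound. The sign ambiguity is harmless because the first coordinate of $b$ is close to one.

For the second term we use a two-point argument, as in [6]. Choose $s$-sparse unit vectors $b,b'$ at distance $c\varepsilon$. By Pinsker's inequality, the total variation distance between $P_b$ and $P_{b'}$ is at most $\varepsilon/4$. The two samples can thus be coupled so that, with probability at least $3/4$, they differ in at most $\varepsilon n$ observations. On this event the adversary can turn the first sample into the second. In one of the two models the error is therefore at least $c\varepsilon/2$ with probability at least $3/8$. The larger of the two lower bounds gives the claim. ∎
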